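# Average Reward Bounded Parameter Markov Decision Processes without Series Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bounded parameter Markov Decision Process (BMDP), each transition probability is known only to lie in an interval. Tewari and Bartlett proved that value iteration with discount factors $(k+1)/(k+2)$ converges to the optimal average reward of a BMDP, under both the optimistic and the pessimistic criterion.

We give a short, self-contained proof, with error $O(1/k)$, that uses neither Blackwell optimality nor an expansion in the discount factor. Its main step is that the discounted values lie, along a subsequence, in an affine image of a polyhedral cone, and such an image is closed. The same cones then give the existence of Blackwell optimal policies.

## 1 Introduction

When the transition probabilities of a Markov Decision Process (MDP) are estimated from data, they come with error bars. The bounded parameter MDPs (BMDPs) of Givan, Leach and Dean [1] model this by a family $\mathcal M$ of MDPs whose probabilities range over given intervals. A policy can be judged by the member of $\mathcal M$ most favourable to it or by the least favourable one. These are the optimistic and pessimistic criteria.

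Tewari and Bartlett [2] showed that, for either criterion, the optimal long term average reward is the limit of value iteration with a slowly increasing discount factor. Their theorem needs no assumption on recurrence or periodicity. The proof develops the discounted theory, establishes Blackwell optimality, expands the discounted value of a Blackwell optimal policy around discount factor 1, and solves a recursion for the tracking error.

Later work treats more general models with stronger tools. Chatterjee et al. [3] reduce polytopic models to stochastic games and apply the theorem of Liggett and Lippman [4]. Grand-Clément, Petrik and Vieille [5] prove convergence for definable uncertainty sets. Wang and Atia [6] extend it to compact sets through Ziliotto's Tauberian theorem [7].

The shortest earlier route that we know goes through Kohlberg's theorem [8]. It says that a nonexpansive piecewise affine map $T$ has an *invariant half-line*: there are vectors $g,h$ with
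$$T(h+tg)=h+(t+1)g\qquad\text{for all } t\ge0 .$$
Convergence and optimal policies follow quickly from this identity [8,9], so the difficulty lies in finding the half-line. The usual proof shows that the discounted fixed point is eventually a rational function of the discount factor, expands it in a Laurent series, and checks that the two leading terms give an exact solution. A recent extension [10] uses Blackwell optimality and degree theory.

We replace these three steps by one rearrangement of the discounted fixed point equation. The vector $g$ is any limit point of the discounted values, and $h$ exists because a certain polyhedron is closed. No regularity in the discount factor is needed, not even continuity. We have not seen this step elsewhere, and it is the contribution of this paper.

The surrounding ideas are known. Fixing the optimal choices along a sequence of discount factors goes back to Blackwell [11], and discounted fixed points of nonexpansive maps are used in [8,12]. Our cones are a variant of the orderings in [1]. The deductions from the half-line are the standard ones [8,9], and we prove them in full.

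Section 2 fixes notation and states two elementary lemmas, proved in the appendix. Section 3 constructs the half-line. Section 4 deduces the main theorem, which comprises Theorems 6 and 9 of [2]. Section 5 recovers the other two results of that paper, its Corollary 4 and Theorem 5, which the main theorem no longer needs.

## 2 Preliminaries

Let $S$ and $A$ be finite sets of states and actions, and let $R\in[0,1]^S$ be the reward vector. For each $i\in S$ and $a\in A$ we are given a nonempty polytope
$$\mathcal C_{i,a}:=\{q\in\mathbb R_+^S:\ q^T\mathbf 1=1,\ \ l(i,j,a)\le q_j\le u(i,j,a)\ \text{ for all } j\}.$$
An MDP $M\in\mathcal M$ is a choice of a transition vector $p_{i,\cdot}(a)\in\mathcal C_{i,a}$ for every pair $i,a$. A policy is a map $\mu:S\to A$, and $P^M_\mu$ is the stochastic matrix with rows $p_{i,\cdot}(\mu(i))$. Inequalities, suprema and infima of vectors are taken coordinatewise.

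For $\alpha\in[0,1)$, the discounted and average values of $\mu$ in $M$ are
$$V_{\alpha,\mu,M}:=(1-\alpha)(I-\alpha P^M_\mu)^{-1}R,\qquad V_{\mu,M}:=\lim_{k\to\infty}\frac1k\sum_{t=0}^{k-1}(P^M_\mu)^tR .$$
The limit exists [13], although our proofs work equally well with $\liminf$ or $\limsup$. The optimal value functions are
$$\mathbf V^{\rm opt}:=\max_\mu\sup_{M\in\mathcal M}V_{\mu,M},\qquad \mathbf V^{\rm pes}:=\max_\mu\inf_{M\in\mathcal M}V_{\mu,M},$$
and $\mathbf V^{\rm opt}_\alpha,\mathbf V^{\rm pes}_\alpha$ are defined in the same way from $V_{\alpha,\mu,M}$.

Fix one of the two criteria and write $\mathbf V,\mathbf V_\alpha$ for its optimal value functions. Let $\operatorname{ext}$ mean $\max$ in the optimistic case and $\min$ in the pessimistic case. Define
$$(FV)(i):=\max_{a\in A}\ \operatorname*{ext}_{q\in\mathcal C_{i,a}}q^TV,\qquad TV:=R+FV .$$
We have $F(cV)=cFV$ for $c\ge0$. Since each $q$ is a probability vector, $F$ maps $[0,1]^S$ into itself, and both $F$ and $T$ are nonexpansive in $\|\cdot\|_\infty$. The contraction principle therefore gives, for each $\alpha\in[0,1)$, a unique $v_\alpha\in[0,1]^S$ with
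$$v_\alpha=(1-\alpha)R+\alpha Fv_\alpha. \tag{1}$$

Next we cover $\mathbb R^S$ by cones on which $F$ is linear. List the vertices of all the polytopes $\mathcal C_{i,a}$ in some order $q_1,\dots,q_m$. The *cell* of this ordering is the closed convex cone
$$K:=\{V\in\mathbb R^S:\ q_1^TV\le q_2^TV\le\dots\le q_m^TV\}.$$
There are finitely many cells, and every vector lies in at least one. Within a cell, the optimal choices in $F$ can be held fixed.

**Lemma 1.** *For each cell $K$ there are a policy $\mu_*$ and an MDP $M_*\in\mathcal M$, whose transition vectors are vertices of the respective $\mathcal C_{i,a}$, with the following property. Put $P_*:=P^{M_*}_{\mu_*}$. For all $V\in K$ we have $FV=P_*V$ and, for all $\mu$ and $M$,*
$$P^M_\mu V\le P_*V\qquad\text{(optimistic case)}, \tag{2}$$
$$P^{M_*}_\mu V\le P_*V\le P^M_{\mu_*}V\qquad\text{(pessimistic case)}. \tag{3}$$

Whenever a cell has been chosen, $\mu_*,M_*,P_*$ refer to that cell.

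A *polyhedron* is the solution set of finitely many non-strict linear inequalities. We need one textbook fact about polyhedra.

**Lemma 2.** *The image of a polyhedron under an affine map is a polyhedron. In particular, it is closed.*

## 3 Existence of Invariant Half-Lines

The vectors $v_\alpha$ lie in $[0,1]^S$, so they have a limit point as $\alpha\to1$.

**Theorem 3.** *Let $g$ be any such limit point. There are a cell $K$ and a vector $h$ such that, for all $t\ge0$,*
$$h+tg\in K\qquad\text{and}\qquad T(h+tg)=h+(t+1)g. \tag{4}$$

*Proof.* Take a sequence $\alpha\to1$ along which $v_\alpha\to g$. Passing to a subsequence, we may assume that these $v_\alpha$ all lie in one cell $K$. Along this sequence, (1) reads
$$v_\alpha=(1-\alpha)R+\alpha P_*v_\alpha .$$
In the limit we get $g\in K$ and $P_*g=g$. The same equation can be rearranged as
$$v_\alpha=R+(P_*-I)\Big(\frac{\alpha}{1-\alpha}\,v_\alpha\Big)\ \in\ R+(P_*-I)K .$$
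The set on the right is closed by Lemma 2, so it contains $g$. That is, $R+P_*h=h+g$ for some $h\in K$. Since $K$ is a convex cone, $h+tg\in K$ for all $t\ge0$, and
$$T(h+tg)=R+P_*h+tP_*g=h+(t+1)g. \qquad\square$$

## 4 Convergence to the Optimal Value Functions

With $\operatorname{ext}=\max$, the following is Algorithm 1 of [2]. With $\operatorname{ext}=\min$, it is Algorithm 2 of that paper.

> **Algorithm 1.** Computing $\mathbf V$
>
> $V^{(0)}\leftarrow\mathbf 0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\qquad\alpha_k\leftarrow\frac{k+1}{k+2}$
>
> $\qquad V^{(k+1)}\leftarrow(1-\alpha_k)R+\alpha_kFV^{(k)}$
>
> **end for**

**Theorem 4.** *For every BMDP and either criterion, the iterates of Algorithm 1 converge to $\mathbf V$. More precisely, $\|V^{(k)}-\mathbf V\|_\infty=O(1/k)$.*

Fix $g,h,K$ as in Theorem 3. To identify $g$ with $\mathbf V$, we use the following comparison.

**Lemma 5.** *If $P^M_\mu V\le P_*V$ for all $V\in K$, then $V_{\mu,M}\le g$. The same holds with both inequalities reversed.*

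*Proof.* Write $P=P^M_\mu$ and $LV=R+PV$. By the hypothesis and (4),
$$L(h+kg)\le T(h+kg)=h+(k+1)g .$$
Since $L$ preserves order, induction on $k$ gives
$$\sum_{t=0}^{k-1}P^tR+P^kh=L^kh\le h+kg .$$
Divide by $k$ and let $k\to\infty$, noting that $\|P^kh\|_\infty\le\|h\|_\infty$. For the second statement, reverse the inequalities in the two displays. $\square$

*Proof (of Theorem 4).* Multiplying the update by $k+2$ gives
$$(k+2)V^{(k+1)}=T\big((k+1)V^{(k)}\big),$$
so $(k+1)V^{(k)}=T^k\mathbf 0$. By (4), $T^kh=h+kg$. Since $T$ is nonexpansive, these two vectors are within $\|h\|_\infty$ of each other. As $\|g\|_\infty\le1$, it follows that
$$\|V^{(k)}-g\|_\infty\le\frac{2\|h\|_\infty+1}{k+1}.$$
It remains to show that $g=\mathbf V$.

*Optimistic value function.* By (2) and Lemma 5, $V_{\mu,M}\le g$ for all $\mu,M$. Both parts of Lemma 5 apply to the pair $\mu_*,M_*$, so $V_{\mu_*,M_*}=g$. Hence $g=\mathbf V^{\rm opt}$.

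*Pessimistic value function.* By (3) and Lemma 5, $V_{\mu,M_*}\le g\le V_{\mu_*,M}$ for all $\mu,M$. Hence
$$\mathbf V^{\rm pes}\le\max_\mu V_{\mu,M_*}\le g\le\inf_{M}V_{\mu_*,M}\le\mathbf V^{\rm pes}. \qquad\square$$

## 5 Existence of Blackwell Optimal Policies

We now turn to the discounted problem. Rational functions enter only here, through Blackwell's classical sign argument [11], which we apply to the inequalities defining a single cell.

**Theorem 6.** *For either criterion, $\mathbf V_\alpha\to\mathbf V$ as $\alpha\to1$. Moreover, there are $\alpha_*\in(0,1)$, a policy $\mu_*$ and an MDP $M_*\in\mathcal M$ whose transition vectors are vertices, such that*
$$V_{\alpha,\mu_*,M_*}=\mathbf V_\alpha\qquad\text{for all }\alpha\in(\alpha_*,1).$$

Theorem 5 of [2] places $M_*$ in a finite family $\mathcal M_{\rm opt}$ or $\mathcal M_{\rm pes}$. That family is a product of subsets of the $\mathcal C_{i,a}$, each containing an optimizer of every linear function. A vertex is the unique optimizer of some linear function, so our $M_*$ belongs to it.

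**Lemma 7.** *Let $K$ be any cell. If $w:=V_{\alpha,\mu_*,M_*}$ lies in $K$, then $w=\mathbf V_\alpha$.*

*Proof.* For $P=P^M_\mu$, the equation $w=(1-\alpha)R+\alpha P_*w$ gives
$$V_{\alpha,\mu,M}-w=\alpha(I-\alpha P)^{-1}(Pw-P_*w).$$
The matrix $(I-\alpha P)^{-1}=\sum_{t\ge0}\alpha^tP^t$ is nonnegative. Thus (2) gives $V_{\alpha,\mu,M}\le w$ for all $\mu,M$ in the optimistic case, and (3) gives $V_{\alpha,\mu,M_*}\le w\le V_{\alpha,\mu_*,M}$ in the pessimistic case. As at the end of the proof of Theorem 4, these inequalities imply $w=\mathbf V_\alpha$. $\square$

*Proof (of Theorem 6).* For a given $\alpha$, choose a cell containing $v_\alpha$. By (1), $v_\alpha=V_{\alpha,\mu_*,M_*}$ for that cell, so $v_\alpha=\mathbf V_\alpha$ by Lemma 7. Section 4 showed that every limit point $g$ of the bounded family $v_\alpha$ equals $\mathbf V$. This proves the first claim.

Now fix a cell $K$ that contains $v_\alpha$ along a sequence $\alpha\to1$, and put $w_\alpha:=V_{\alpha,\mu_*,M_*}$ for all $\alpha\in[0,1)$. Along the sequence we have $w_\alpha=v_\alpha\in K$, so the functions
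$$\alpha\mapsto(q_{r+1}-q_r)^Tw_\alpha,\qquad 1\le r<m,$$
are nonnegative there. By Cramer's rule they are rational, with no poles in $[0,1)$, so each changes sign only finitely often. Hence all are nonnegative on some interval $(\alpha_*,1)$. On this interval $w_\alpha\in K$, and Lemma 7 applies. $\square$

## 6 Conclusion

We used the interval bounds only to know that each $\mathcal C_{i,a}$ is a polytope of probability vectors, so the proofs hold for all such polytopes. The tracking bound computed in [2, Lemma 8] has order $(\log k)/k$. Theorem 4, like the route through [8], has no logarithm and gives the $O(1/\epsilon)$ iteration count stated at the end of [2]. This order is exact for the algorithm: with one state and $R=1$, the error is $1/(k+1)$.

The argument of Section 3 also proves the existence of Kohlberg's half-line in general. Let $T:\mathbb R^n\to\mathbb R^n$ be nonexpansive in some norm, and affine on each of finitely many polyhedra that cover $\mathbb R^n$. For $\epsilon>0$, the fixed point $y_\epsilon$ of the contraction $T/(1+\epsilon)$ satisfies
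$$Ty_\epsilon-y_\epsilon=\epsilon y_\epsilon,\qquad \|\epsilon y_\epsilon\|\le\|T\mathbf 0\| .$$
Along some sequence $\epsilon\to0$, the vectors $\epsilon y_\epsilon$ converge to a limit $g$, and $y_\epsilon$ stays in one polyhedron $K=\{y:By\ge b\}$ on which $Ty=r+Py$. Multiplying $By_\epsilon\ge b$ and $r+(P-I)y_\epsilon=\epsilon y_\epsilon$ by $\epsilon$ and taking limits gives $Bg\ge0$ and $Pg=g$. Lemma 2 gives $h\in K$ with $r+(P-I)h=g$, and (4) follows.

## Appendix

### Proof of Lemma 1

For each pair $i,a$, let $M_*$ use the vertex of $\mathcal C_{i,a}$ that comes last in the list $q_1,\dots,q_m$ in the optimistic case, and first in the pessimistic case. Let $\mu_*(i)$ be an action whose chosen vertex comes last among those chosen at state $i$.

A linear function on a polytope attains its extrema at vertices. So, for every $V\in K$, the chosen vertices attain the inner extrema in $FV$, and $\mu_*$ attains the outer maxima. This gives $P^{M_*}_\mu V\le P_*V=FV$ for every $\mu$. It also gives $P^M_\mu V\le P^{M_*}_\mu V$ for all $\mu,M$ in the optimistic case, and the reverse inequality in the pessimistic case. Now (2) and (3) follow. $\square$

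### Proof of Lemma 2

This is Fourier–Motzkin elimination. The image of a polyhedron $K$ under an affine map $f$ is a coordinate projection of the polyhedron $\{(x,y):x\in K,\ y=f(x)\}$. It is therefore enough to eliminate one real variable $s$ from a finite system of linear inequalities in $(s,z)$.

Each inequality involving $s$ can be written as $\phi_j(z)\le s$ or $s\le\psi_k(z)$, with $\phi_j,\psi_k$ affine. A suitable $s$ exists exactly when $z$ satisfies the remaining inequalities and $\phi_j(z)\le\psi_k(z)$ for all $j,k$. These conditions define a polyhedron. $\square$
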